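\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ltwo}{\mathbb{L}_2}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\loss}{d_{\W^{\delta}(1)}}

\title{A short proof of the minimax rate for locally private\\
density estimation under Sobolev adversarial losses}
\author{Claude}
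\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimax rate found by Albert, Chevallier, Laurent and Sacko for
estimating a Sobolev density under local differential privacy, when the loss is
the adversarial distance generated by another Sobolev ball. Both halves of their
result follow from a single probability distribution on the Fourier frequencies.
First, random signs scaled by this distribution give the lower bound. Then, the
upper bound is reached by letting each individual draw one frequency from it and
answer with one bit. The argument is elementary and is the same in all regimes.
It covers all positive smoothness parameters, recovers the exact logarithmic
factor of the limiting case, and removes a restriction in the anisotropic case.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main result of \citet{ACLS}, which
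determines how well a smooth density can be estimated from locally private data
under an adversarial loss. We begin with the setting and with earlier work.

\paragraph{Local differential privacy.}
Each of $n$ individuals holds one observation $X_i$. The observations are
independent and share an unknown density $f$ on $[0,1]^d$. The statistician only
sees $Z_1,\dots,Z_n$, where $Z_i$ is drawn from a Markov kernel
$Q_i(\cdot\mid X_i,Z_1,\dots,Z_{i-1})$. The mechanism $Q=(Q_1,\dots,Q_n)$ is
\emph{$\alpha$-locally differentially private} ($\alpha$-LDP) if
\begin{equation}\label{eq:ldp}
Q_i(\cdot\mid x,z_1,\dots,z_{i-1})\le e^{\alpha}\,Q_i(\cdot\mid x',z_1,\dots,z_{i-1})
\end{equation}
for all $i$, $x$, $x'$ and $z_1,\dots,z_{i-1}$. We write $\cQ_\alpha$ for the set
of these mechanisms, and call $Q$ \emph{non-interactive} if no $Q_i$ depends on
the previous outputs. This model has its roots in \citet{Warner} and
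\citet{DMNS}. Its minimax theory was developed by \citet{DJW}, who treat Sobolev
densities under the $\Ltwo$ loss; see \citet{BDKS} for Besov classes.

\paragraph{Adversarial losses.}
A class $\mathcal G$ of discriminators defines the loss
$d_{\mathcal G}(f_1,f_2)=\sup_{g\in\mathcal G}\int(f_1-f_2)g$, also known as an
integral probability metric \citep{Muller}. Without privacy, the rates for
Sobolev discriminators are given by \citet{Liang}. Under privacy, the object of
study is
\[
\rho_n(\mathcal F,\mathcal G,\cQ_\alpha)
=\inf_{Q\in\cQ_\alpha}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F}\
\E\big[d_{\mathcal G}(\tilde f,f)\big],
\]
where $\tilde f$ is a function of $Z_1,\dots,Z_n$. Suprema over $f$ always run
over the densities in the class.

\paragraph{Known rates and their proofs.}
Put $N=n\alpha^2$, and let $\mathcal F$ and $\mathcal G$ be Sobolev balls of
smoothness $\beta$ and $\delta$. \citet[Theorems 2.1 and 2.2]{ACLS} show that
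$\rho_n$ is of order
\[
\max\big\{N^{-\frac{\beta+\delta}{2\beta+2d}},\,N^{-1/2}\big\},
\]
with an extra factor $(\log N)^{2d}$ in the upper bound when $\delta=d$. Their
lower bound builds densities and discriminators from bump functions, and uses a
contraction inequality of \citet{DJW}. The bumps are placed in Sobolev balls
through their derivatives, so $\beta$ and $\delta$ must be integers. Their upper
bound splits the frequencies into dyadic blocks, shares the privacy level among
the blocks, and samples from a half of a hypercube in each block. The analysis of
this mechanism involves parity cases, a binomial identity and Stirling's formula.

\citet{LCH} have since shown that the exact rate at $\delta=d$ is
$N^{-1/2}\log N$. They combine the ellipsoid scaling of \citet{NT} with a
randomization on a high-dimensional sphere, and obtain the lower bound from a
Fisher information inequality, the van Trees inequality and clipping. Their
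theorem is specific to the critical smoothness, but it covers Besov
discriminators and blackboard protocols, which we do not consider.

\paragraph{One distribution on the frequencies for both bounds.}
Our proof stays in the Fourier basis, where the loss is a weighted Euclidean
norm. Let $S_J$ be the sum of the weights up to a cutoff $J$, and let $p$ be the
weights divided by $S_J$. Using $p$ to scale the perturbations in the lower
bound, and to sample a frequency in the upper bound, we show that for
\emph{every} $J\ge2$,
\begin{equation}\label{eq:sandwich}
c\,\min\Big\{\frac{S_J}{\sqrt N},\,J^{-(\beta+\delta)}\Big\}
\ \le\ \rho_n\ \le\
C\,\max\Big\{\frac{S_J}{\sqrt N},\,J^{-(\beta+\delta)}\Big\}.
\end{equation}
It then suffices to balance the two terms, and the three regimes only enter
through the size of $S_J$. The upper bound is one variance computation. The lower
bound is a sign-flipping argument in which privacy enters through Bessel's
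inequality. No blocks, splitting of the privacy level, high-dimensional
randomizer, bump functions or Fisher information are needed, and no result on
privacy is quoted. The adaptive procedure of \citet{ACLS} is a separate result,
which we do not revisit.

\paragraph{Origin of the ingredients.}
Releasing one randomized bit about one uniformly chosen coordinate is a standard
device \citep{BS,Nguyen}, which \citet{CKS} apply to Hadamard coefficients. The
way we share accuracy among the frequencies, in both bounds, agrees at $\delta=d$
with the scalings of \citet{LCH}. Lemma~\ref{lm:info} is a version of the
information bounds of \citet{BCO} and \citet{ACST}; the latter already combine
Bessel's inequality with Assouad's method. Lemma~\ref{lm:signs} is a weak form of
an estimate of \citet{SZ}, proved by the classical power trick behind Nikolskii's
inequality. Random perturbations that are densities only with high probability
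are used for private testing by \citet{LLL}. Our contribution is to reduce the
whole theorem to these elementary devices, by way of \eqref{eq:sandwich}.

\paragraph{}
Section~\ref{sect:iso} states the two bounds for isotropic balls and describes
the mechanism. Section~\ref{sect:aniso} deals with anisotropic balls, and
Section~\ref{sect:proofs} contains the proofs. Appendix~\ref{app:block}, which is
not needed for the minimax rate, recovers the upper bound of \citet{ACLS} for
their own mechanism.

Throughout, $\alpha\in(0,A]$ and $N=n\alpha^2$. The positive constants $c$ and
$C$ depend only on $A$, $d$, the smoothness parameters and the radius $R$, and
$u\asymp v$ stands for $cv\le u\le Cv$.

\section{Rates over isotropic Sobolev balls}\label{sect:iso}

\subsection{Sobolev balls and a distribution on the frequencies}\label{sect:fourier}

On $[0,1]$, let $\varphi_1=1$, $\varphi_{2k}(x)=\sqrt2\cos(2\pi kx)$ and
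$\varphi_{2k+1}(x)=\sqrt2\sin(2\pi kx)$ for $k\ge1$. The products
$\varphi_j(x)=\prod_{m=1}^d\varphi_{j_m}(x_m)$, for $j\in(\N^*)^d$, form an
orthonormal basis of $\Ltwo([0,1]^d)$ and are bounded by $B=2^{d/2}$. Write
$\theta_j(f)=\langle f,\varphi_j\rangle=\int f\varphi_j$ and
\[
\W^{\beta}(R)=\Big\{f\in\Ltwo([0,1]^d)\ ;\
\sum_j\big(j_1^{2\beta}+\dots+j_d^{2\beta}\big)\theta_j(f)^2\le R^2\Big\}.
\]
With $|j|=\max_m j_m$, we have
\begin{equation}\label{eq:weights}
|j|^{2s}\le j_1^{2s}+\dots+j_d^{2s}\le d\,|j|^{2s}
\qquad\text{for } s\in\{\beta,\delta\}.
\end{equation}
Set $w_j=(j_1^{2\delta}+\dots+j_d^{2\delta})^{1/2}$. By the Cauchy--Schwarz
inequality and its equality case,
\begin{equation}\label{eq:loss}
\loss(f_1,f_2)^2=\sum_j\frac{\theta_j(f_1-f_2)^2}{w_j^2}
\qquad\text{for } f_1,f_2\in\Ltwo([0,1]^d).
\end{equation}
The inequality ``$\ge$'' only requires trigonometric polynomials as
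discriminators, so it also applies to estimators that are merely integrable.

For a real cutoff $J\ge2$, define
\[
\cJ=\{j\ ;\ 1<|j|\le J\},\qquad
S_J=\sum_{j\in\cJ}\frac1{w_j},\qquad
p_j=\frac1{S_J\,w_j}\quad(j\in\cJ).
\]
Thus $p$ is a probability distribution on $\cJ$. The constant function is left
out because its coefficient is $1$ for every density. Between $k^{d-1}$ and
$dk^{d-1}$ indices satisfy $|j|=k$, so
$S_J\asymp\sum_{2\le k\le J}k^{d-1-\delta}$. This gives the left part of the next
display, whose right part defines the rate $\psi(N)$ for $N\ge1$:
\begin{equation}\label{eq:orders}
S_J\asymp
\begin{cases}
J^{d-\delta}&\text{if }\delta<d,\\
\log J&\text{if }\delta=d,\\
1&\text{if }\delta>d,
\end{cases}
\qquad\qquad
\psi(N)=
\begin{cases}
N^{-\frac{\beta+\delta}{2\beta+2d}}&\text{if }\delta<d,\\
N^{-1/2}\log(eN)&\text{if }\delta=d,\\
N^{-1/2}&\text{if }\delta>d.
\end{cases}
\end{equation}
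Let $J_N=2+\psi(N)^{-1/(\beta+\delta)}$. The function $\psi$ is bounded,
$J_N\asymp N^{1/(2\beta+2d)}$ if $\delta<d$, and $\log J_N\asymp\log(eN)$ if
$\delta=d$. Hence, in all three cases,
\begin{equation}\label{eq:balance}
\frac{S_{J_N}}{\sqrt N}\ \asymp\ J_N^{-(\beta+\delta)}\ \asymp\ \psi(N).
\end{equation}

\subsection{Lower bound for all private mechanisms}

The first result holds for every mechanism satisfying \eqref{eq:ldp}, interactive
or not.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,A]$ with $N=n\alpha^2\ge1$, let $\beta,\delta>0$ and let
$R^2>d$. For every $J\ge2$,
\[
\rho_n\big(\W^\beta(R),\W^\delta(1),\cQ_\alpha\big)
\ge c\,\min\Big\{\frac{S_J}{\sqrt N},\,J^{-(\beta+\delta)}\Big\}.
\]
In particular, by \eqref{eq:balance},
$\rho_n\big(\W^\beta(R),\W^\delta(1),\cQ_\alpha\big)\ge c\,\psi(N)$.
\end{theorem}

We prove this in Section~\ref{sect:prooflower}. Since
$\psi(N)\ge\max\{N^{-\frac{\beta+\delta}{2\beta+2d}},N^{-1/2}\}$, it contains
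Theorem~2.1 of \citet{ACLS}, without the assumption that $\beta$ and $\delta$ are
integers.

\subsection{An optimal private projection estimator}

\subsubsection{Single frequency privacy mechanism}

Let $t=\tanh(\alpha/2)$. Independently of the others, individual $i$ draws a
frequency $K_i$ from $p$, then a sign $Y_i$ with mean $t\varphi_{K_i}(X_i)/B$,
and releases $Z_i=(K_i,Y_i)$. In other words,
\begin{equation}\label{eq:mechanism}
\P\big(Z_i=(j,y)\mid X_i=x\big)=\frac{p_j}{2}\Big(1+t\,y\,\frac{\varphi_j(x)}{B}\Big),
\qquad j\in\cJ,\ y\in\{-1,1\}.
\end{equation}
Whatever $x$ is, this probability lies between $p_j(1-t)/2$ and $p_j(1+t)/2$. As
$(1+t)/(1-t)=e^\alpha$, this non-interactive mechanism is $\alpha$-LDP.

\subsubsection{Projection estimator}

From these data we form
\begin{equation}\label{eq:estimator}
\hat f_J=1+\sum_{j\in\cJ}\hat\theta_j\varphi_j,
\qquad\text{where}\qquad
\hat\theta_j=\frac{B}{n\,t\,p_j}\sum_{i=1}^nY_i\ind_{\{K_i=j\}}.
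\end{equation}

\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,A]$ with $N=n\alpha^2\ge1$, let $\beta,\delta>0$ and let
$R^2\ge d$. For every $J\ge2$, under the mechanism \eqref{eq:mechanism},
\[
\sup_{f\in\W^\beta(R)}\E\big[\loss(\hat f_J,f)\big]
\le\frac{2^{d/2}A}{\tanh(A/2)}\,\frac{S_J}{\sqrt N}+R\,J^{-(\beta+\delta)}.
\]
In particular, by \eqref{eq:balance}, this risk is at most $C\,\psi(N)$ for
$J=J_N$.
\end{theorem}

We prove this in Section~\ref{sect:proofupper}. Together, the two theorems show
that for $R^2>d$,
\[
\rho_n\big(\W^\beta(R),\W^\delta(1),\cQ_\alpha\big)\asymp\psi(n\alpha^2),
\]
and that a projection estimator attains this rate without interaction. For
$\delta\ne d$, the upper bound is that of Theorem~2.2 of \citet{ACLS}. For
$\delta=d$, the exponent of the logarithm drops from $2d$ to $1$, which is the
rate of \citet{LCH}. We write $\log(eN)$ rather than $\log N$ because, by
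Theorem~\ref{thm:lower}, the risk does not vanish as $N$ decreases to $1$.

\section{Rates over anisotropic Sobolev balls}\label{sect:aniso}

For $\boldsymbol\beta=(\beta_1,\dots,\beta_d)$, the ball
$\W^{\boldsymbol\beta}(R)$ is defined with the weights
$j_1^{2\beta_1}+\dots+j_d^{2\beta_d}$, and similarly for
$\W^{\boldsymbol\delta}(1)$. Let $\beta$ and $\delta$ be the harmonic means of
the coordinates of $\boldsymbol\beta$ and $\boldsymbol\delta$. Following
\citet{ACLS}, we assume that the two balls have the same anisotropy:
\begin{equation}\label{eq:same}
a_m:=\frac{\beta}{\beta_m}=\frac{\delta}{\delta_m}\qquad\text{for }1\le m\le d.
\end{equation}
We now set $|j|=\max_m j_m^{1/a_m}$ and
$w_j=(j_1^{2\delta_1}+\dots+j_d^{2\delta_d})^{1/2}$, and keep all the other
definitions.

\begin{theorem}\label{thm:aniso}
Let $\boldsymbol\beta,\boldsymbol\delta\in(0,\infty)^d$ satisfy \eqref{eq:same}.
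Then Theorems~\ref{thm:lower} and~\ref{thm:upper} hold for the balls
$\W^{\boldsymbol\beta}(R)$ and $\W^{\boldsymbol\delta}(1)$. In particular, if
$R^2>d$ and $n\alpha^2\ge1$,
\[
\rho_n\big(\W^{\boldsymbol\beta}(R),\W^{\boldsymbol\delta}(1),\cQ_\alpha\big)
\asymp\psi(n\alpha^2).
\]
\end{theorem}

We prove this in Section~\ref{sect:proofaniso}. The upper bound of
\citet[Theorem 3.2]{ACLS} requires the $\delta_m$ to be all below $d$, all equal
to $d$ or all above $d$, and the other configurations are left open there.
Theorem~\ref{thm:aniso} shows that the regime is decided by the harmonic mean
alone.

\section{Proofs}\label{sect:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sect:prooflower}

We use three textbook facts.
\begin{itemize}
\item For laws $P,P'$ with densities $g,g'$, one has
$2\TV(P,P')^2\le\KL(P,P')\le\int(g-g')^2/g'$ \citep[Section 2.4]{Tsybakov}.
\item The chain rule: for two laws of $(Z_1,\dots,Z_n)$, $\KL(P,P')$ is the sum
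over $i$ of the divergences between the conditional laws of $Z_i$ given the past,
the past being averaged under $P$.
\item Khintchine's inequality: $\E(\sum_j\nu_jb_j)^{2k}\le(k\sum_jb_j^2)^k$ for
independent uniform signs $\nu_j$, real $b_j$ and integers $k\ge1$. (Expand the
power and compare with Gaussian variables.)
\end{itemize}

Fix $Q\in\cQ_\alpha$ and an estimator $\tilde f$, and let $M_f$ be the law of
$(Z_1,\dots,Z_n)$ when the data have density $f$.\footnote{We may assume that the
$\sigma$-field of each $Z_i$ is countably generated, so that the densities below
have jointly measurable versions. Indeed, countably many measurable functions on
a product space are always measurable for a product of countably generated
sub-$\sigma$-fields. Apply this to the coefficients of $\tilde f$, and then to
$Q_n,Q_{n-1},\dots,Q_1$ in turn.}
The first lemma says that all the frequencies share an amount of information of
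order $N$.

\begin{lemma}\label{lm:info}
Let $f$ be a density and $\mathcal I\subset\cJ$. For $j\in\mathcal I$, let
$u_j\neq0$ be such that $f_j=f+u_j\varphi_j$ is a density. Then
$\sum_{j\in\mathcal I}u_j^{-2}\KL(M_f,M_{f_j})\le e^{3A}N$.
\end{lemma}

\begin{proof}
Fix $i$ and the past $z_1,\dots,z_{i-1}$, and let
$\mu=Q_i(\cdot\mid 0,z_1,\dots,z_{i-1})$. By \eqref{eq:ldp}, the law
$Q_i(\cdot\mid x,z_1,\dots,z_{i-1})$ has a $\mu$-density $z\mapsto q_z(x)$ with
values in $[e^{-\alpha},e^\alpha]$. Since $X_i$ is independent of the past, the
conditional laws of $Z_i$ under $f$ and $f_j$ have $\mu$-densities
$\langle q_z,f\rangle$ and $\langle q_z,f_j\rangle\ge e^{-\alpha}$. Call
$\kappa_j$ their Kullback--Leibler divergence. As $\int\varphi_j=0$, Bessel's
inequality gives
\[
\sum_{j\in\mathcal I}\frac{\kappa_j}{u_j^2}
\le\int\sum_{j\in\mathcal I}
\frac{\langle q_z-1,\varphi_j\rangle^2}{\langle q_z,f_j\rangle}\,\mu(dz)
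\le e^\alpha\int\|q_z-1\|_2^2\,\mu(dz)
\le e^\alpha(e^\alpha-1)^2\le e^{3A}\alpha^2.
\]
Average over the past under $M_f$, which does not depend on $j$, and sum over
$i$.
\end{proof}

The second lemma will make most of our perturbations nonnegative. From now on,
$\nu$ is uniform on $\{-1,1\}^{\cJ}$.

\begin{lemma}\label{lm:signs}
There is $\eta>0$, depending only on $d$ and $\beta$, such that if
$\sum_{j\in\cJ}\eps_j^2\le\eta J^{-2\beta}$, then
$h=\sum_{j\in\cJ}\nu_j\eps_j\varphi_j$ satisfies $\P(\|h\|_\infty>1)\le1/8$.
\end{lemma}

\begin{proof}
Let $k=\lceil d/(2\beta)\rceil$. The trigonometric polynomial $h^k$ has degree at
most $kJ/2$ in each variable, so it is a combination of at most $(2kJ)^d$ complex
exponentials. By the Cauchy--Schwarz inequality and Parseval's identity,
$\|h^k\|_\infty^2\le(2kJ)^d\int h^{2k}$. Khintchine's inequality, applied at each
point, then yields
\[
\P(\|h\|_\infty>1)\le\E\|h\|_\infty^{2k}
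\le(2kJ)^d\big(kB^2\eta J^{-2\beta}\big)^k\le(2k)^d(kB^2\eta)^k,
\]
which is at most $1/8$ for $\eta$ small enough.
\end{proof}

\paragraph{The perturbations.}
Define $\gamma>0$ by $\gamma^2=\min\{\eta/d,\ (R^2-d)/d^2,\ e^{-3A}/32\}$, and
set
\[
r=\gamma\min\Big\{\frac{S_J}{\sqrt N},\,J^{-(\beta+\delta)}\Big\},\qquad
\eps_j=r\,w_j\sqrt{p_j},\qquad
f_\nu=1+\sum_{j\in\cJ}\nu_j\eps_j\varphi_j.
\]
We show that the maximal risk $\mathcal R$ of $\tilde f$ is at least $r/4$. By
\eqref{eq:weights} and the identity $p_jw_j=1/S_J$,
\begin{equation}\label{eq:eps}
\sum_{j\in\cJ}\eps_j^2\le d\,r^2J^{2\delta}\le d\,\gamma^2J^{-2\beta}
\qquad\text{and}\qquad
p_j\eps_j^2=\frac{r^2}{S_J^2}\le\frac{\gamma^2}{N}.
\end{equation}
By the first bound and \eqref{eq:weights}, the Sobolev sum of $f_\nu$ is at most
$d+d^2\gamma^2\le R^2$. By the same bound and Lemma~\ref{lm:signs}, the set
$G=\{\nu\,;\,f_\nu\ge0\}$ has probability at least $7/8$. For $\nu\in G$, the
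function $f_\nu$ is thus a density in $\W^\beta(R)$, and we write
$M_\nu=M_{f_\nu}$.

Let $\tilde\nu_j\in\{-1,1\}$ be the sign of $\theta_j(\tilde f)$, with $+1$ at
zero. A wrong sign causes an error of at least $\eps_j$ on the coefficient $j$.
Hence, by \eqref{eq:loss} and because $\sqrt s\ge s$ on $[0,1]$,
\begin{equation}\label{eq:hamming}
\loss(\tilde f,f_\nu)
\ge r\Big(\sum_{j\in\cJ}p_j\ind_{\{\tilde\nu_j\ne\nu_j\}}\Big)^{1/2}
\ge r\sum_{j\in\cJ}p_j\ind_{\{\tilde\nu_j\ne\nu_j\}}.
\end{equation}

\paragraph{Flipping one sign.}
Draw $K$ from $p$, independently of $\nu$, and let $\nu'$ be $\nu$ with the sign
of index $K$ reversed. The triples $(\nu,\nu',K)$ and $(\nu',\nu,K)$ have the
same law, so the event $\Omega=\{\nu\in G,\ \nu'\in G\}$ has probability at least
$3/4$. Averaging \eqref{eq:hamming} and using this symmetry, we get
\begin{align*}
\mathcal R
&\ge r\,\E\big[\ind_{\{\nu\in G\}}M_\nu(\tilde\nu_K\ne\nu_K)\big]\\
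&\ge\frac r2\,\E\Big[\ind_\Omega\big(M_\nu(\tilde\nu_K\ne\nu_K)
+M_{\nu'}(\tilde\nu_K=\nu_K)\big)\Big]
\ \ge\ \frac r2\Big(\frac34-\E\big[\ind_\Omega\TV(M_\nu,M_{\nu'})\big]\Big).
\end{align*}
For each $\nu\in G$, apply Lemma~\ref{lm:info} to $f_\nu$, with
$u_j=-2\nu_j\eps_j$ and with $\mathcal I$ the set of indices whose reversal keeps
$\nu$ in $G$. Since $p_j\le4\gamma^2/(Nu_j^2)$ by \eqref{eq:eps}, we obtain
\[
\Big(\E\big[\ind_\Omega\TV(M_\nu,M_{\nu'})\big]\Big)^2
\le\frac12\,\E\big[\ind_\Omega\KL(M_\nu,M_{\nu'})\big]
\le\frac12\cdot\frac{4\gamma^2}{N}\cdot e^{3A}N\le\frac1{16}.
\]
Therefore $\mathcal R\ge r/4$, for every $Q$ and $\tilde f$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{sect:proofupper}

By \eqref{eq:mechanism}, the variables $Y_i\ind_{\{K_i=j\}}$, $1\le i\le n$, are
independent, with mean $t\,p_j\theta_j(f)/B$ and second moment $p_j$. So the
estimator $\hat\theta_j$ in \eqref{eq:estimator} is unbiased, with variance at
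most $B^2/(nt^2p_j)$. Moreover, $\sum_{j\in\cJ}1/(p_jw_j^2)=S_J^2$. Thus, by
\eqref{eq:loss} and \eqref{eq:weights},
\begin{equation}\label{eq:risk}
\E\big[\loss(\hat f_J,f)^2\big]
=\sum_{j\in\cJ}\frac{\Var(\hat\theta_j)}{w_j^2}
+\sum_{|j|>J}\frac{\theta_j(f)^2}{w_j^2}
\le\frac{B^2S_J^2}{n\,t^2}+R^2J^{-2(\beta+\delta)}.
\end{equation}
Finally, $t\ge\alpha\tanh(A/2)/A$ by concavity, and the theorem follows on taking
square roots. \qed

\subsection{Proof of Theorem \ref{thm:aniso}}\label{sect:proofaniso}

By \eqref{eq:same}, $\max_mj_m^{\beta_m}=|j|^\beta$ and
$\max_mj_m^{\delta_m}=|j|^\delta$, so the anisotropic weights satisfy the bounds
\eqref{eq:weights}. Apart from these bounds, isotropy was only used in two
counts, which we now redo. Note that $\sum_ma_m=d$, and that $|j|\le J$ means
$j_m\le J^{a_m}$ for all $m$.

First, in Lemma~\ref{lm:signs}, the polynomial $h^k$ now involves at most
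$\prod_m(kJ^{a_m}+1)$ exponentials, and this is still at most $(2kJ)^d$.

Second, for every $J\ge1$, the number
$\prod_m\lfloor J^{a_m}\rfloor$ of indices with $|j|\le J$ lies between $(J/2)^d$
and $J^d$. If the indices are listed by nondecreasing $|j|$, the $k$-th one
therefore satisfies $k^{1/d}\le|j|\le2k^{1/d}$. For $J\ge2$, the set $\cJ$ is
nonempty because some $a_m\ge1$. Hence
$S_J\asymp\sum_{k=2}^{\#\cJ+1}k^{-\delta/d}$ with $\#\cJ+1\asymp J^d$, which
gives \eqref{eq:orders} again. \qed

\appendix

\section{The upper bound for the Coordinate block mechanism}\label{app:block}

Theorem~2.2 of \citet{ACLS} is stated for one particular mechanism. For
completeness, we show that the decomposition \eqref{eq:risk} also gives that
statement.

Let $J=2^{L+1}-1$. Their mechanism treats independently the blocks
$\prod_m\{2^{\ell_m},\dots,2^{\ell_m+1}-1\}$, for $\ell\in\{0,\dots,L\}^d$. The
block $\ell$, of size $k_\ell$, receives the privacy level
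$\alpha_\ell=\alpha b_\ell/U$, where $b_\ell=k_\ell^{(1-\delta/d)/2}$ and
$U=\sum_\ell b_\ell$. On a block of size $k$ and level $a$, it can be rewritten
as follows, with $\tau=\tanh(a/2)$ and $\sgn(0)=0$. Draw independent signs $V_j$
with means $\varphi_j(X)/B$, and then a vector $Y\in\{-1,1\}^k$ with
\[
\P(Y=y\mid V,X)=2^{-k}\big(1+\tau\sgn\langle y,V\rangle\big).
\]
Release $Z=kBY/(\tau\,\E|T|)$, where $T=\xi_1+\dots+\xi_k$ is a sum of independent
uniform signs. Each $\theta_j(f)$ with $|j|\le J$ is estimated by the average of
the $n$ released coordinates of index $j$.

The probabilities above lie between $2^{-k}(1-\tau)$ and $2^{-k}(1+\tau)$, whose
ratio is $e^a$. Multiplying over the blocks shows that the mechanism is
$\alpha$-LDP. By symmetry,
\[
\E[Y_j\mid V,X]=\tau V_j\,\E[\xi_1\sgn T]=\tau V_j\,\E|T|/k,
\]
so $\E[Z_j\mid X]=\varphi_j(X)$. H\"older's inequality gives
$(\E|T|)^2\ge(\E T^2)^3/\E T^4\ge k/3$, whence $Z_j^2\le Ck/a^2$. On the block
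$\ell$ we have $w_j\ge|j|^\delta\ge k_\ell^{\delta/d}$. The variance term of
\eqref{eq:risk}, now summed over all $|j|\le J$, is therefore at most
\[
C\sum_\ell\frac{k_\ell^{2-2\delta/d}}{n\alpha_\ell^2}
=\frac{CU^2}{N}\sum_\ell b_\ell^2\le\frac{CU^4}{N}.
\]
The risk is thus at most $CU^2/\sqrt N+RJ^{-(\beta+\delta)}$. Here
$U^2=\big(\sum_{l=0}^L2^{l(1-\delta/d)/2}\big)^{2d}$ is of order $J^{d-\delta}$,
$(L+1)^{2d}$ or $1$, according as $\delta<d$, $\delta=d$ or $\delta>d$. Balancing
the two terms gives $C\psi(N)$ for $\delta\ne d$, and
$CN^{-1/2}\log^{2d}(eN)$ for $\delta=d$.

\end{document}
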